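\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\lk}{lk}

\title{A lower bound theorem for toric ideals\\ of well-formed neural codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural code records which place fields overlap. Hoch, Muthiah and Obatake used cubics in the toric ideal to give a sufficient condition for a well-formed planar code to be 2-inductively pierced. We replace this condition by a sharp inequality. For a code that is well-formed in $\R^d$, with $d\ge2$ and $1\le k\le d$, we bound the height of the toric ideal from below in terms of the connectivity of the graph of crossing place fields. Equality holds exactly when the code is $k$-inductively pierced. If the height exceeds the bound by $\eps$, then deleting at most $\eps/2^{k-1}$ neurons leaves a $k$-inductively pierced code. When $k=d=2$, this can be done so that the remaining code is realizable by discs. In the plane, well-formed has its usual meaning, and in higher dimensions we use a homological extension of it.
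\end{abstract}

\section{Introduction}

A place cell is a neuron that is active when an animal is in a particular region, called its place field \cite{OD}. The joint activity of a population of place cells is summarized by a neural code \cite{CIVY}, and one would like to recover a picture of the place fields from the code. The drawing method of Stapleton, Zhang, Howse and Rodgers \cite{SZHR} adds one curve at a time. It leads to the class of $k$-inductively pierced codes, in which each new field crosses at most $k$ earlier ones in a prescribed way.

Gross, Obatake and Youngs \cite{GOY} proposed identifying these codes through the toric ideal $I_\C$. They proved that a well-formed planar code is 0-inductively pierced exactly when $I_\C=\langle0\rangle$. Hoch, Muthiah and Obatake \cite{HMO} gave sufficient conditions for $k=1,2$ in terms of certain cubics, and observed that their condition for $k=2$ is not necessary. Lienkaemper \cite{L} studied realizations and toric ideals for general $k$. Exact criteria have since come from a different object, the neural ideal. Curry, Jeffs, Youngs and Zhao \cite{CJYZ} characterized inductively pierced codes by a quadratic canonical form and a chordal graph. Geller, R.G., Seceleanu and Youngs \cite{GRSY} characterized them, among codes with quadratic canonical form, by regularity.

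Here we show that inductively pierced codes solve an extremal problem for toric ideals. Let $G$ be the graph of crossing place fields. Let $N_j$ be the sum of $|B|-j$ over the vertex sets $B$ of the maximal $j$-connected subgraphs of $G$. Theorem~\ref{main} states that if $\C$ is well-formed in $\R^d$ (Definition~\ref{wf}) and $1\le k\le d$, then
\[
\hgt I_\C\ \ge\ N_1+2N_2+\cdots+2^{k-1}N_k,
\]
with equality if and only if $\C$ is $k$-inductively pierced. The difference between the two sides also bounds the number of neurons that must be deleted to make $\C$ $k$-inductively pierced. Equality is further equivalent to $G$ having no $(k+1)$-connected subgraph, so for these codes the test on the canonical form in \cite{CJYZ} is not needed. The main theorem of \cite{HMO} follows as a special case (Corollary~\ref{old}).

Section 2 gives the definitions and the earlier results that we use. Section 3 contains the theorem, its consequences and examples showing that it is sharp. Section 4 discusses what remains open.

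\section{Background}

A \emph{neural code} on $[n]=\{1,\dots,n\}$ is a family $\C$ of subsets of $[n]$, called \emph{codewords}, which we identify with binary vectors. We assume that $\emptyset\in\C$ and that each neuron lies in some codeword. The \emph{restriction} of $\C$ to $W\subseteq[n]$ is $\C|_W=\{c\cap W: c\in\C\}$; we say that the neurons outside $W$ are \emph{deleted}. Sets $U_1,\dots,U_n\subseteq\R^d$ \emph{realize} $\C$ if the codewords are exactly the sets $\{i:y\in U_i\}$ for $y\in\R^d$.

\begin{defn}\label{wf}
Let $d\ge2$, and let $U_1,\dots,U_n\subseteq\R^d$ be bounded open sets with connected boundaries $X_i$. They are \emph{generic} if each point $y$ has a topological chart centered at $y$ in which the $U_i$ with $y\in X_i$ are the positive half-spaces of distinct coordinates. A \emph{stratum} with \emph{zero set} $R$ is a nonempty set
\[
T(R,\sigma)=\bigl\{y:\ \{i:y\in X_i\}=R,\ \ \{i:y\in U_i\}=\sigma\bigr\}.
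\]
In the generic case it is a manifold of dimension $d-|R|$. A code is \emph{well-formed in $\R^d$} if it has a generic realization in which $\widetilde H_{m-2}(T;\F)=0$ for every stratum $T$ of dimension $m\ge2$.
\end{defn}

For $d=2$ this is the notion used in \cite{GOY,HMO}: the curves cross at finitely many points, there are no tangencies or triple points, and every zone is connected. Convexity is not required.

\begin{ex}\label{spheres}
Take $n>d$ great spheres in general position in $S^d$, and project stereographically from a point on none of them. The resulting balls give a well-formed code, since every stratum is an open cell except the unbounded one, which is a punctured open $d$-cell.
\end{ex}

\begin{defn}
A neuron $i$ is a \emph{$j$-piercing} of $\C$ if there are disjoint $\sigma,\Lambda\subseteq[n]\setminus\{i\}$ with $|\Lambda|=j$ such that the codewords containing $i$ are exactly the sets $\sigma\cup\tau\cup\{i\}$ with $\tau\subseteq\Lambda$, and all the sets $\sigma\cup\tau$ are codewords. A code is \emph{$k$-inductively pierced} if it can be reduced to $\{\emptyset\}$ by repeatedly deleting $j$-piercings with $j\le k$.
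\end{defn}

As in \cite{GOY,CJYZ}, we do not require $k$ to be minimal.

\begin{defn}
The \emph{toric ideal} $I_\C$ is the kernel of the map
\[
\F[p_c: c\in\C,\ c\ne\emptyset]\longrightarrow\F[x_1,\dots,x_n],\qquad p_c\longmapsto x^c:=\prod_{i\in c}x_i .
\]
We put $p_\emptyset=1$. The height (codimension) $\hgt I_\C$ equals $|\C|-1$ minus the rank of the codewords over $\mathbb{Q}$.
\end{defn}

Let $i,a,b$ be distinct neurons and $v,w\subseteq[n]\setminus\{i,a,b\}$. The \emph{particular cubic}
\[
p_{w\cup\{i,a,b\}}\,p_v^2-p_{w\cup\{i\}}\,p_{v\cup\{a\}}\,p_{v\cup\{b\}}
\]
belongs to $I_\C$ whenever its five indices are codewords. Theorem 3.6 of \cite{HMO} states that a convex well-formed planar code is 2-inductively pierced if $I_\C$ contains a particular cubic and all its particular cubics have $w=v$. We read this hypothesis as applying to all triples $(i,a,b)$.

\begin{defn}
The \emph{crossing graph} $G=G(\C)$ has vertex set $[n]$, with $i$ and $j$ adjacent if $\C|_{\{i,j\}}$ has four codewords. For $j\ge1$, a graph is \emph{$j$-connected} if it has more than $j$ vertices and remains connected whenever fewer than $j$ vertices are removed. A \emph{$j$-block} is a maximal set $B$ for which the induced graph $G[B]$ is $j$-connected. The only $0$-block is $[n]$. We put
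\[
N_j=\sum_{B\text{ a $j$-block}}(|B|-j),\qquad
\eps_k(\C)=\hgt I_\C-\sum_{j=1}^k2^{j-1}N_j .
\]
\end{defn}

Two $j$-connected sets with at least $j$ common vertices have a $j$-connected union. Hence each $(j+1)$-block lies in exactly one $j$-block $A$, and those lying in $A$ are the $(j+1)$-blocks of $G[A]$.

A graph is \emph{chordal} if it has no induced cycle of length at least four. Equivalently, every nonempty induced subgraph has a \emph{simplicial} vertex, one whose neighbors form a clique. A \emph{pseudo-monomial} is a product of factors $x_i$ or $1-x_i$ with distinct indices. The \emph{canonical form} of $\C$ consists of the pseudo-monomials that vanish on $\C$ and are minimal with this property under division.

\begin{prop}[{\cite[Theorems 5 and 12]{CJYZ}}]\label{known}
Let $\C$ be a code in which no two neurons lie in exactly the same codewords.
\begin{enumerate}
\item $\C$ is $k$-inductively pierced if and only if every element of its canonical form has degree two and $G$ is chordal with no clique of size $k+2$.
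\item Let $\C$ be 2-inductively pierced. Suppose that for each edge of $G$, the common neighbors of its ends split into two groups, each totally ordered by containment of place fields, with no containments between the groups. Then $\C$ is realizable by open discs in the plane.
\end{enumerate}
\end{prop}

\section{Main Results}

We first isolate a combinatorial property shared by well-formed codes and inductively pierced codes. We then prove the lower bound for every code with this property.

For $R\subseteq[n]$, let
\[
\C^R=\{\sigma\subseteq[n]\setminus R:\ \sigma\cup\tau\in\C\text{ for all }\tau\subseteq R\},
\]
and call $R$ \emph{free} if $\C^R$ is nonempty. Let $H_R$ be the graph on $\C^R$ in which $\sigma$ and $\sigma\cup\{a\}$, for $a\notin\sigma$, are joined by an edge labelled $a$. The edges labelled $a$ correspond to the elements of $\C^{R\cup\{a\}}$.

\begin{defn}
For $j\ge2$, the \emph{classes} of free $j$-sets are those of the equivalence relation generated by $R\cup\{a\}\sim R\cup\{b\}$, whenever $|R|=j-1$ and some simple cycle of $H_R$ has edges labelled $a$ and $b$. The code $\C$ is \emph{$k$-linked} if
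\begin{itemize}
\item[(L1)] every vertex and every edge of $G$ is free, and
\item[(L2)] for $2\le j\le k$ and every $j$-block $B$, there is a class of free $j$-sets such that each edge of $G[B]$ is contained in a member of that class.
\end{itemize}
\end{defn}

If $R\cup\{a,b\}$ is free, then $H_R$ has a 4-cycle with labels $a$ and $b$. Thus all $j$-subsets of a free set lie in one class.

We count codewords using standard monomials. The next lemma is familiar from the theory of shattering; see \cite{ARS,MR}. Faces and cliques always include the empty set.

\begin{lem}\label{std}
For every code $\C$ there is a simplicial complex $\Gamma\subseteq2^{[n]}$ such that the $x^S$ with $S\in\Gamma$ form a basis of the functions $\C\to\F$. In particular $|\Gamma|=|\C|$. Moreover:
\begin{enumerate}
\item Every face of $\Gamma$ is a clique of $G$.
\item For every $R$, the functions on $\C^R$ are spanned by the $x^F$ with $F$ in
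$\lk R=\{F:F\cap R=\emptyset,\ F\cup R\in\Gamma\}$. Hence every free set is a face.
\end{enumerate}
\end{lem}

\begin{proof}
Take the standard monomials of the vanishing ideal of $\C$ for any term order. They are squarefree and closed under division. If $i$ and $j$ are not adjacent, then $x_ix_j$ agrees on $\C$ with $0$, $x_i$ or $x_j$, which gives (1).

For (2), send a function $f$ on $\C$ to the function $\sigma\mapsto\sum_{\tau\subseteq R}f(\sigma\cup\tau)$ on $\C^R$. This map is onto, because different $\sigma$ use disjoint sets of codewords. It takes $x^S$ to $x^{S\setminus R}$ if $R\subseteq S$, and to $0$ otherwise.
\end{proof}

Fix such a complex $\Gamma$. Under (L1), its graph is exactly $G$. A \emph{$j$-chain} is a nonempty family of faces of size $j+1$ that is connected under the relation of sharing $j$ elements. For $j\ge1$, its union is $j$-connected in $G$, since it is built from a clique of size $j+1$ by adding vertices with at least $j$ earlier neighbors.

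\begin{lem}\label{chain}
If a class of free $j$-sets has at least two members, then there is a $j$-chain such that each member of the class is contained in a member of the chain.

Consequently, if $\C$ is $k$-linked and $0\le j\le k$, then every $j$-block $B$ is the union of a $j$-chain. For $j\ge1$, the chain can be chosen to cover all edges of $G[B]$.
\end{lem}

\begin{proof}
Let $|R|=j-1$, and let $\gamma$ be a simple cycle of $H_R$ with labels $a\ne b$. By Lemma~\ref{std}, both are vertices of $\lk R$. Let $A$ be the vertex set of the component of $\lk R$ containing $a$, and suppose that $b\notin A$. Color an edge of $\gamma$ red if its label is in $A$, and blue otherwise. The set $\mu$ of vertices where the color changes is nonempty, and every $f:\C^R\to\F$ satisfies
\[
\sum_{\sigma\in\mu}f(\sigma)=\sum_{\sigma\sigma'\text{ red}}\bigl(f(\sigma)+f(\sigma')\bigr)=\sum_{\sigma\sigma'\text{ blue}}\bigl(f(\sigma)+f(\sigma')\bigr).
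\]
Each $F\in\lk R$ is contained in $A$ or disjoint from it. So $x^F$ is constant along every blue edge or along every red edge, and the sum vanishes for $f=x^F$. By Lemma~\ref{std}(2) it vanishes for all $f$, which is impossible since $\mu\ne\emptyset$.

Therefore $\lk R$ has a path $a=a_0,\dots,a_m=b$. The faces $R\cup\{a_{l-1},a_l\}$ form a $j$-chain covering $R\cup\{a\}$ and $R\cup\{b\}$. Two chains that cover a common $j$-set merge into one, which proves the first statement.

Now let $\C$ be $k$-linked. For $j=0$ use the singletons, and for $j=1$ use the edges of $G[B]$. For $j\ge2$, the class in (L2) has at least two members because $|B|>j$. The union of the resulting chain is $j$-connected and contains $B$, so it equals $B$.
\end{proof}

We turn to geometry. All cohomology has coefficients in $\F$. We use Poincar\'e--Lefschetz duality and the long exact sequence of compactly supported cohomology for a closed subset, with connecting map $\delta$; see \cite{I}. To a stratum $T=T(R,\sigma)$ we attach the open set
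\[
Z_T=\bigcap_{i\in\sigma}U_i\ \setminus\bigcup_{i\notin\sigma\cup R}\overline{U_i}.
\]
It contains $T$ and misses $X_i$ for all $i\notin R$. If $\dim T=1$, then $H^1_c(T)$ has one summand $\F$ for each component of $T$, and we call an element \emph{even} if its coordinates sum to zero.

\begin{lem}\label{ext}
Let $T$ be a stratum of dimension $m\ge1$ in a well-formed realization, and let $\alpha\in H^1_c(T)$. If $m=1$, assume that $\alpha$ is even. Then there is a locally constant function $\psi\in H^0_c(\R^d\setminus Z_T)$ such that $\delta\psi\in H^1_c(Z_T)$ restricts to $\alpha$.
\end{lem}

\begin{proof}
Let $Z_r$ be the union of the strata in $Z_T$ of dimension at most $r$. These sets are closed in $Z_T$, with $Z_m=T$ and $Z_d=Z_T$. For $r>m$ there is an exact sequence
\[
H^1_c(Z_r)\longrightarrow H^1_c(Z_{r-1})\longrightarrow\bigoplus_{T'}H^2_c(T'),
\]
where $T'$ runs over the $r$-dimensional strata in $Z_T$. If $r\ge3$, then $H^2_c(T')\cong H_{r-2}(T')=0$. If $r=2$, then $m=1$ and $T\cup T'$ is a connected surface with boundary $T$. Duality identifies $H^1_c(T)\to H^2_c(T')$ with $H_0(T)\to H_0(T\cup T')=\F$, which kills even elements. So $\alpha$ lifts step by step to $H^1_c(Z_T)$. Since $H^1_c(\R^d)=0$, the lift has the form $\delta\psi$.
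\end{proof}

\begin{prop}\label{linked}
A code that is well-formed in $\R^d$ is $k$-linked for every $k\le d$.
\end{prop}

\begin{proof}
Write $X_S=\bigcap_{i\in S}X_i$. By genericity, $X_S$ is a compact manifold without boundary, and each stratum $T(R,\sigma)$ gives an element $\sigma\in\C^R$. So $S$ is free whenever $X_S\ne\emptyset$.

Suppose that $X_i\cap X_j=\emptyset$. Then $X_j$ lies in one of the two components of $\R^d\setminus X_i$. The closure of the other component is connected and misses $X_j$, so it lies on one side of $X_j$. Hence $i$ and $j$ are not adjacent. Thus $G$ is the intersection graph of the $X_i$, and (L1) holds.

Let $M_j$ be the set of points lying on at least $j$ boundaries. We prove (L2) by induction on $j\le d$, together with the following statement: if $j<d$ and $B$ is a $j$-block, then some component of $M_j$ meets $X_e$ for every edge $e$ of $G[B]$. For $j=1$ this holds because $\bigcup_{i\in B}X_i$ is connected. Let $j\ge2$ and let $B$ be a $j$-block. Since $B$ lies in a $(j-1)$-block, some component $K$ of $M_{j-1}$ meets all these $X_e$.

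\smallskip
\emph{Step 1: clusters.} If $|R|=j-1$, then every component of $X_R$ contained in $K$ meets $M_j$. Otherwise it would be open and closed in $M_{j-1}$, hence equal to $K$, and $K$ would meet only $j-1$ boundaries. It follows that
\begin{equation}\label{meet}
X_S\cap K\ne\emptyset\quad\Longrightarrow\quad X_S\cap K\cap M_j\ne\emptyset .
\end{equation}

Partition $K\cap M_j$ into finitely many closed \emph{clusters} as follows. If $j<d$, the clusters are its connected components. If $j=d$, the set is finite, and we group its points by the classes of their zero sets.

For a cluster $Y$, all $j$-sets $\Lambda$ with $X_\Lambda\cap Y\ne\emptyset$ lie in one class. For $j<d$ this holds because $Y$ is a connected union of components of such $X_\Lambda$, and $\Lambda\cup\Lambda'$ is free whenever $X_\Lambda$ meets $X_{\Lambda'}$. Put $V(Y)=\{i:X_i\cap Y\ne\emptyset\}$. By Lemma~\ref{chain}, $V(Y)$ is a clique or is contained in a $j$-connected set. Hence
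\begin{equation}\label{comp}
V(Y)\setminus R\ \text{ lies in one component of $G-R$ whenever $|R|=j-1$.}
\end{equation}

It now suffices to find a cluster that meets $X_e$ for every edge $e$ of $G[B]$. Choose a cluster $Y$ for which $S=V(Y)\cap B$ is maximal under inclusion. By \eqref{meet}, $S\neq\emptyset$. Suppose that $Y\cap X_e=\emptyset$ for some edge $e$ of $G[B]$.

\smallskip
\emph{Step 2: a separating function.} Let $D=K\cap(M_j\cup X_e\cup X_S)$. Let $D_1$ be the union of $K\cap X_e$ and the clusters that meet $X_e$; it is closed.

We claim that $D\setminus D_1$ is also closed. If $e\subseteq S$, then $X_S\subseteq X_e$, and $D\setminus D_1$ is a union of clusters. If $e\not\subseteq S$, then by maximality no cluster meets both $X_S$ and $X_e$, and so $K\cap X_S\cap X_e=\emptyset$ by \eqref{meet}. In that case $D\setminus D_1$ is the union of $K\cap X_S$ and some clusters. This proves the claim.

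The indicator function $\varphi$ of $D_1$ is therefore locally constant on $D$, and it is constant on each cluster. Fix $y\in Y$ and $y'\in K\cap X_e$. Then $\varphi(y)\ne\varphi(y')$.

\smallskip
\emph{Step 3: decomposing the function.} The set $K\setminus D$ is the disjoint union of the relatively open sets $K\cap T=K\cap Z_T$, where $T$ runs over the strata whose zero set $R$ has size $j-1$ and contains neither $e$ nor $S$. Write
\[
\delta\varphi=(\alpha_T)_T\in H^1_c(K\setminus D)=\bigoplus_T H^1_c(K\cap T).
\]
Since $K\cap T$ is a union of components of $T$, we may regard $\alpha_T$ as an element of $H^1_c(T)$.

If $j<d$, then $\dim T\ge2$. If $j=d$, we check that $\alpha_T$ is even. Let $T=T(R,\sigma)$. By Step 1, $K\cap T$ consists of open arcs. The coordinate of $\alpha_T$ on an arc is the sum of the values of $\varphi$ at its two ends. Each circle of $X_R$ in $K$ traces a closed walk in $H_R$, with its arcs giving vertices and its points in $M_d$ giving edges. Cut this walk at its visits to $\sigma$. In each piece, the first and last edges coincide or lie on a common simple cycle, so the corresponding points lie in the same cluster. This pairs off the ends of the arcs of $K\cap T$ with equal values of $\varphi$, so $\alpha_T$ is even.

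Lemma~\ref{ext} now gives a function $\psi_T$ for each $\alpha_T$. Note that $D$ misses $Z_T$. By naturality of $\delta$, the class $\delta(\psi_T|_D)\in H^1_c(K\setminus D)$ has component $\alpha_T$ at $T$ and zero elsewhere. So $\varphi-\sum_T\psi_T|_D$ is killed by $\delta$, and therefore extends to a locally constant function on the connected set $K$. Thus it is constant, and $\psi_T(y)\ne\psi_T(y')$ for some $T$.

Let $R$ be the zero set of this $T$. The graph $G[B\setminus R]$ is connected, and $B\setminus R$ shares the nonempty set $S\setminus R$ with $V(Y)\setminus R$. By \eqref{comp}, both sets lie in one component of $G-R$. The union of the $X_i$ over that component is connected and misses $Z_T$. It contains $y$, which lies on at least $j$ boundaries, and it contains $y'$, since $e\not\subseteq R$. Hence $\psi_T(y)=\psi_T(y')$, a contradiction.
\end{proof}

Write $\Gamma[W]$ for the set of faces contained in $W$. Call $W$ \emph{$k$-good} if $G[W]$ is chordal and each of its cliques is a face of $\Gamma$ of size at most $k+1$. Subsets of $k$-good sets are $k$-good.

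\begin{lem}\label{pierced}
\begin{enumerate}
\item If $\C$ is $k$-inductively pierced, then $\C$ is $k$-linked and $G$ has no $(k+1)$-block.
\item If $W$ is $k$-good, then $\C|_W$ is $k$-inductively pierced.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $i$ be a piercing, with associated sets $\sigma$ and $\Lambda$. Then the neighborhood of $i$ is $\Lambda$, the set $\Lambda\cup\{i\}$ is free, and deleting $i$ gives a subset of $\C$. By induction, $G$ is chordal and all its cliques are free and of size at most $k+1$. This gives (L1). A simplicial vertex of a $(k+1)$-block would lie in a clique of size $k+2$, so there is no such block.

For (L2), we show that if $j\ge2$ and $G[B]$ is $j$-connected, then its $j$-cliques lie in one class and cover its edges. This is clear if $B$ is a clique. Otherwise, a simplicial vertex $u$ of $G[B]$ and its neighbors form a clique $Q\ne B$ with $|Q|>j$. Then $G[B\setminus\{u\}]$ is $j$-connected, since paths through $u$ can be shortened. It shares a $j$-clique with the free set $Q$, so the claim follows by induction.

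(2) Let $\mathcal D=\C|_W$. The monomials indexed by $\Gamma[W]$ are linearly independent on $\mathcal D$. So no two neurons of $\mathcal D$ lie in the same codewords, and $|\mathcal D|$ is at least the number of cliques of $G[W]$. Let $\mathcal D'\supseteq\mathcal D$ consist of all subsets of $W$ that agree on each pair of coordinates with some element of $\mathcal D$. Its crossing graph is also $G[W]$. Lemma~\ref{std}(1), applied to $\mathcal D'$, gives $|\mathcal D'|\le|\mathcal D|$. Hence $\mathcal D=\mathcal D'$, and $\mathcal D$ is closed under the coordinatewise majority of three words.

Suppose that an element $f$ of the canonical form of $\mathcal D$ has at least three factors. For each of three of them, minimality gives a codeword at which only that factor vanishes. Then $f$ is nonzero at the majority of these codewords, a contradiction. No element has degree less than two, because every neuron takes both values. Proposition~\ref{known}(1) now applies.
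\end{proof}

For $A\subseteq[n]$, put
\[
g_j(A)=|\Gamma[A]|-2^j\bigl(|A|-j+1\bigr).
\]
We say that $A=A_1\cup A_2$ is \emph{glued along} $P=A_1\cap A_2$ if $P\in\Gamma$ and no edge of $G$ joins $A_1\setminus P$ to $A_2\setminus P$. The following splitting is modelled on the use of connected sums in the lower bound theorem for triangulated manifolds \cite{Ka}.

\begin{lem}\label{split}
Let $j\ge0$ and let $A$ be the union of a $j$-chain. Then $A$ is obtained by repeated gluing along faces of size $j$, starting from the $(j+1)$-blocks of $G[A]$ and some faces of size $j+1$. Moreover $g_j(A)=\sum_Bg_j(B)$, where $B$ runs over these blocks.
\end{lem}

\begin{proof}
If $|A|=j+1$, then $A$ is a face and $g_j(A)=0$. If $G[A]$ is $(j+1)$-connected, there is nothing to prove. Otherwise $A=A_1\cup A_2$, where $P=A_1\cap A_2$ has at most $j$ elements, both sets $A_l\setminus P$ are nonempty, and no edge joins them.

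Each member of the chain lies in exactly one $A_l$, and both sides occur. Adjacent members on opposite sides share $j$ elements, all of which lie in $P$. Hence $|P|=j$ and $P\in\Gamma$. The chain can change sides only through $P$, so the members on each side form a $j$-chain with union $A_l$. Each $(j+1)$-block of $G[A]$ lies in exactly one $A_l$. Finally, $|\Gamma[A]|=|\Gamma[A_1]|+|\Gamma[A_2]|-2^j$ and $|A|=|A_1|+|A_2|-j$, so $g_j(A)=g_j(A_1)+g_j(A_2)$. The result follows by induction on $|A|$.
\end{proof}

\begin{thm}\label{main}
Let $k\ge1$. Let $\C$ be well-formed in $\R^d$ with $d\ge\max(k,2)$, or more generally let $\C$ be any $k$-linked code.
\begin{enumerate}
\item We have $\eps_k(\C)\ge0$, that is, $\hgt I_\C\ge\sum_{j=1}^k2^{j-1}N_j$.
\item The following are equivalent: $\C$ is $k$-inductively pierced; $\eps_k(\C)=0$; $G(\C)$ has no $(k+1)$-connected subgraph.
\item There is a set of at most $\eps_k(\C)/2^{k-1}$ neurons whose deletion leaves a $k$-inductively pierced code.
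\end{enumerate}
Furthermore, an arbitrary code is $k$-inductively pierced if and only if it is $k$-linked and $\eps_k(\C)=0$.
\end{thm}

\begin{proof}
By Proposition~\ref{linked} we may assume that $\C$ is $k$-linked. By (L1), every unit vector is a difference of two codewords. So
\[
\hgt I_\C=|\C|-1-n=g_0([n]).
\]
Let $E_j$ be the sum of $g_j(B)$ over all $j$-blocks $B$. Directly from the definition, $g_{j-1}(B)=g_j(B)+2^{j-1}(|B|-j)$. Lemmas~\ref{chain} and~\ref{split} therefore give
\begin{equation}\label{rec}
E_{j-1}=E_j+2^{j-1}N_j\qquad(1\le j\le k+1).
\end{equation}
Summing over $j\le k$, we obtain $\eps_k(\C)=E_k$.

Fix a $k$-block $B$ and a $k$-chain with union $B$ that covers the edges of $G[B]$. List its members as $S_1,\dots,S_m$ so that, for $l>1$, there is $u_l\in S_l$ with $S_l\setminus\{u_l\}$ contained in an earlier member. Add these simplices, with all their faces, in this order.

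The first simplex has $2^{k+1}$ faces. There are $|B|-k-1$ later steps at which $u_l$ is a new vertex, and each adds $2^k$ faces. Together these account for $2^k(|B|-k+1)$ faces. Call a step \emph{bad} if it adds no vertex but adds an edge. Such a step adds all $2^{k-1}$ subsets of $S_l$ that contain this edge. If there are $t_B$ bad steps, it follows that
\[
g_k(B)\ge2^{k-1}t_B\ge0 .
\]
Summing over $B$ proves (1).

Now delete $u_l$ for every bad step of every $k$-block, and let $W$ be the set of remaining neurons. At most $\sum_Bt_B\le\eps_k(\C)/2^{k-1}$ neurons have been deleted. Order a $k$-block $B$ by first appearance in its chain. Every edge added at a bad step contains the deleted vertex $u_l$. So each vertex of $B\cap W$, together with its earlier neighbors in $B\cap W$, lies in the simplex that introduced it. Hence $B\cap W$ is $k$-good.

By Lemma~\ref{split} for $j=0,\dots,k-1$, the set $[n]$ is obtained by gluing $k$-blocks and faces of size at most $k$. In a gluing, every clique and every induced cycle lies on one side. Thus $W$ is $k$-good, and Lemma~\ref{pierced}(2) proves (3).

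If $\eps_k(\C)=0$, then $\C$ is $k$-inductively pierced by (3). If $\C$ is $k$-inductively pierced, then $G$ has no $(k+1)$-block by Lemma~\ref{pierced}(1). If there is no such block, then \eqref{rec} with $j=k+1$ gives $E_k=0$. This proves (2). The last assertion follows from (2) and Lemma~\ref{pierced}(1).
\end{proof}

When $G$ is $k$-connected, part (1) reads $|\C|\ge2^k(n-k+1)$. For instance, a well-formed Euler diagram of $n$ curves with 2-connected crossing graph has at least $4n-4$ zones, with equality exactly when its code is 2-inductively pierced.

We now recover the theorem of \cite{HMO}. The proof shows that its hypothesis allows no 2-block with more than three neurons.

\begin{cor}\label{old}
Let $\C$ be 2-linked, for example well-formed in the plane. If every particular cubic in $I_\C$ has $w=v$, then every 2-block is a triangle and $\C$ is 2-inductively pierced.
\end{cor}

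\begin{proof}
Two distinct elements of $\C^{\{a,b\}}$ can be written as $w\cup\{i\}$ and $v$ with $i\notin v\cup w$. They give a particular cubic, so $w=v$. Thus any two elements of $\C^{\{a,b\}}$ differ in exactly one neuron. It follows that $|\C^{\{a,b\}}|\le2$, and that each pair lies in at most one free triple.

Take a simple cycle of $H_{\{r\}}$ that uses a label $a$. It uses $a$ at least twice, so $\C^{\{r,a\}}=\{\sigma,\sigma\cup\{b\}\}$ for some $b$, and the cycle contains both edges labelled $a$. It must then use $b$, and so contains both edges labelled $b$. Hence it is a 4-cycle and $\{r,a,b\}$ is free. Every class of pairs therefore involves at most three neurons. By (L2) all 2-blocks are triangles, and Theorem~\ref{main}(2) applies.
\end{proof}

The discussion in \cite{HMO} asks for a test that works from an arbitrary generating set. Call a pair $\{i,j\}$ \emph{unbalanced} in a binomial if its two terms have different numbers of factors $p_c$ with $i,j\in c$, counted with multiplicity.

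\begin{cor}
Let $\C$ satisfy the hypothesis of Theorem~\ref{main}, and take any binomial generating set of $I_\C$. Then $\C$ is $k$-inductively pierced if and only if the pairs that are unbalanced in some generator form a graph with no $(k+1)$-connected subgraph.
\end{cor}

\begin{proof}
We show that this graph is $G$. If $i$ and $j$ are not adjacent, then $x_ix_j$ agrees on $\C$ with $0$, $x_i$ or $x_j$, so $\{i,j\}$ is balanced in every binomial of $I_\C$. If they are adjacent, (L1) gives a binomial $p_\sigma p_{\sigma\cup\{i,j\}}-p_{\sigma\cup\{i\}}p_{\sigma\cup\{j\}}\in I_\C$. Since $I_\C$ contains no monomial, it is not homogeneous for the grading that counts factors $p_c$ with $i,j\in c$. So $\{i,j\}$ is unbalanced in some generator.
\end{proof}

Not every 2-inductively pierced code can be drawn with discs \cite[Example 14]{CJYZ}. For well-formed planar codes, the height controls this as well.

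\begin{cor}\label{discs}
If $\C$ is well-formed in the plane, then there is a set of at most $\eps_2(\C)/2$ neurons whose deletion leaves a 2-inductively pierced code that is realizable by open discs.
\end{cor}

\begin{proof}
Let $G$ have $q$ edges and $\kappa$ components, and let a well-formed realization have $\nu$ crossing points. Euler's formula gives $|\C|=\nu+\kappa+1$. Since $N_1=n-\kappa$, we get
\[
\eps_2(\C)=(\nu-2q)+2(q-N_1-N_2).
\]
In the proof of Theorem~\ref{main}, $t_B$ is at most the number of edges of $G[B]$ minus $2|B|-3$. Each edge of $G$ is a bridge or lies in exactly one 2-block, and $N_1$ is the number of bridges plus $\sum_B(|B|-1)$. Hence $\sum_Bt_B\le q-N_1-N_2$.

Delete the neurons chosen in that proof. Also delete one neuron from each pair of curves that cross more than twice; there are at most $(\nu-2q)/2$ such pairs. The remaining set $W$ is 2-good, and any two of its curves cross twice or not at all.

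Let $\{a,b,c\}$ be a triangle of $G[W]$. It is a face of $\Gamma$, so $\C|_{\{a,b,c\}}$ has eight codewords. We claim that $X_c$ separates the two points of $X_a\cap X_b$. This is equivalent to $X_b$ and $X_c$ alternating along $X_a$, so if it fails, it fails for every ordering of $a,b,c$. Every region of the three-curve diagram touches a crossing point. The codewords of $\C|_{\{a,b,c\}}$ would then lie in three mutually nonparallel facets of the 3-cube. These cover only seven vertices, which proves the claim.

Split the common neighbors of $a$ and $b$ in $W$ according to which point of $X_a\cap X_b$ their fields contain. Fields in different groups are not nested. Two fields in the same group overlap, and their neurons are not adjacent because $G[W]$ has no 4-clique. So they are nested, and Proposition~\ref{known}(2) applies.
\end{proof}

\begin{ex}
Example 3.11 of \cite{HMO} is the well-formed planar code
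\[
\{\emptyset,5,15,25,45,125,145,245,345,1245,1345,2345,12345\}.
\]
The cubic $p_{12345}p_5^2-p_{345}p_{15}p_{25}$ has $w\ne v$, so the earlier criterion does not apply. The edges of $G$ are $12,13,14,23,24$, so $N_1=3$ and $N_2=2$. The height is $13-1-5=7=N_1+2N_2$, which identifies the code as 2-inductively pierced.
\end{ex}

\begin{ex}\label{wheel}
The constant in Theorem~\ref{main}(3) is optimal for $k$-linked codes. Join every vertex of a cycle of length $m\ge4$ to every vertex of a clique of size $k-1$, and let $\C$ consist of all cliques of the resulting graph. This graph is $G(\C)$. Its cliques are free and its maximal cliques form a $k$-chain, so $\C$ is $k$-linked. We have
\[
\eps_k(\C)=(2m+1)2^{k-1}-2^km=2^{k-1}.
\]
Since $G$ is not chordal, one deletion is needed. The union of $t$ copies on disjoint sets of neurons has $\eps_k=2^{k-1}t$ and needs $t$ deletions.

For $k=2$ these codes are well-formed in the plane. Take a ring of $m$ discs in which only consecutive discs overlap, and add a central disc whose boundary runs through all $m$ overlaps. There are $4m$ crossing points, hence $4m+2=|\C|$ regions, so every zone is connected.

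This example also shows that no list of forbidden binomials of bounded degree can characterize the 2-inductively pierced codes among well-formed planar codes. A binomial of $I_\C$ of degree less than $m/4$ omits some neuron of the ring. Move that disc far away. The new diagram has $4m-3$ regions and $4m-3$ codewords, so it is well-formed. Its crossing graph has no 3-connected subgraph, so its code is 2-inductively pierced. Yet its toric ideal contains the same binomial.
\end{ex}

\begin{ex}
The hypotheses of Theorem~\ref{main}(1) cannot simply be dropped. A ring of four discs is generic but has a disconnected zone, and $\eps_2=4-7=-3$. Example~\ref{spheres} with $d=2$ and $n=4$ is well-formed and has 14 codewords, and $\eps_3=9-11=-2$. So the restriction $k\le d$ is needed too.
\end{ex}

\section{Discussion}

For a well-formed planar code, the height of the toric ideal and the components and 2-blocks of the crossing graph decide whether the code is 2-inductively pierced. The same data bound how many neurons must be discarded before the code can be drawn with discs.

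We have not solved the problem, raised in \cite{HMO}, of recognizing well-formed codes. Theorem~\ref{main} can be applied without doing so, because being $k$-linked is a property of the code alone. Proposition~\ref{linked} does give an obstruction: a code that is not $d$-linked has no well-formed realization in $\R^d$.

Two questions remain in higher dimensions. For $k\ge3$, we have shown that the constant $2^{k-1}$ is optimal among $k$-linked codes, but we have not constructed well-formed realizations of the extremal examples. It would also be interesting to know whether Corollary~\ref{discs} has an analogue for balls in $\R^d$.

\begin{thebibliography}{99}

\bibitem{ARS} R.~P. Anstee, L.~R\'onyai, and A.~Sali. Shattering news. \emph{Graphs Combin.} 18 (2002), 59--73.

\bibitem{CJYZ} R.~Curry, R.~A. Jeffs, N.~Youngs, and Z.~Zhao. Recognizing and realizing inductively pierced codes. arXiv:2207.06266, 2022. Numbering refers to this version.

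\bibitem{CIVY} C.~Curto, V.~Itskov, A.~Veliz-Cuba, and N.~Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. \emph{Bull. Math. Biol.} 75 (2013), 1571--1611.

\bibitem{GRSY} H.~Geller, Rebecca R.G., A.~Seceleanu, and N.~Youngs. Betti numbers of inductively pierced codes. arXiv:2605.24181, 2026.

\bibitem{GOY} E.~Gross, N.~Obatake, and N.~Youngs. Neural ideals and stimulus space visualization. \emph{Adv. in Appl. Math.} 95 (2018), 65--95.

\bibitem{HMO} M.~Hoch, S.~Muthiah, and N.~Obatake. On the identification of $k$-inductively pierced codes using toric ideals. arXiv:1807.02390, 2018.

\bibitem{I} B.~Iversen. \emph{Cohomology of Sheaves}. Springer, 1986.

\bibitem{Ka} G.~Kalai. Rigidity and the lower bound theorem I. \emph{Invent. Math.} 88 (1987), 125--151.

\bibitem{L} C.~Lienkaemper. Geometry, combinatorics, and algebra of inductively pierced codes. arXiv:1811.04712, 2018.

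\bibitem{MR} S.~Moran and C.~Rashtchian. Shattered sets and the Hilbert function. arXiv:1511.08245, 2015.

\bibitem{OD} J.~O'Keefe and J.~Dostrovsky. The hippocampus as a spatial map. \emph{Brain Res.} 34 (1971), 171--175.

\bibitem{SZHR} G.~Stapleton, L.~Zhang, J.~Howse, and P.~Rodgers. Drawing Euler diagrams with circles: the theory of piercings. \emph{IEEE Trans. Vis. Comput. Graphics} 17 (2011), 1020--1032.

\end{thebibliography}
\end{document}
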